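# The Price of Doubting the Logistic Model in Contextual Apple Tasting

Claude

*Autonomous unpublished manuscript*

## Abstract

Two kinds of guarantee are known for contextual apple tasting. Confidence bounds give polylogarithmic regret when a logistic model with a margin is correct. A log-loss regression oracle with regret $H$ gives regret $O(\sqrt{TH})$ over a much richer class. We ask whether a learner who does not know which assumption holds can have both. It cannot, and we determine the trade-off, including its leading constant.

Suppose that regret over the rich class must stay below $\rho$ with high probability, where $\sqrt{TH}\ll\rho\ll T$ and $H\ge\log^2T$. In the worst case over rich classes, the least possible regret on an i.i.d. logistic instance with a margin is then
$$(1+o(1))\,\frac H\rho\sum_{t:\,q_t<\alpha}\frac{\alpha-q_t}{s_t},\qquad\text{where } s_t>0\text{ solves } 1-q_t+q_te^{s_t}=e^{\alpha s_t}.$$
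Here $q_t$ is the probability of a positive label and $\alpha$ is the decision threshold. An oracle-efficient algorithm attains this value, even with adaptively chosen contexts. The lower bound holds even if the learner is told the logistic instance and the only possible misspecification is one omitted feature. Both results extend to $K$-armed contextual bandits and to agnostic guarantees against a finite policy class.

## 1 Introduction

In apple tasting [Helmbold et al., 2000], a learner accepts or rejects each item in a stream and sees the label only after accepting. A wrong model can therefore protect itself: the items that would refute it are the ones it tells the learner to reject.

Anonymous [2026] gives two algorithms for the contextual problem. LogCBPSide-AT assumes a logistic model and has regret of order $d^2\log^2T/\Delta$ under a margin $\Delta$. LogCB-AT works with any realizable class that has a log-loss oracle with regret $H$, and has regret $O(\sqrt{TH})$. That paper recommends the first when the logistic model is appropriate and the second when it is hard to validate. Validating the model, however, requires labels of rejected items, and these labels cost regret. We ask what it costs to let the learner make the choice.

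**LLM cascading** A router uses a logistic score, computed from a few features of a small model, to decide whether to call a large model. The score may overlook a rare type of query on which the small model fails. To guard against this, the operator can *audit* the router by occasionally escalating a query that the score considers safe. The practical questions are how often to audit and which queries to choose.

Call $\rho$ the *fallback budget*: the regret allowed when only the rich class is correct. The *price* of this budget is the regret incurred when the logistic model is correct after all.

First, we introduce LogAudit-AT. It follows a confidence-bound policy and audits rejections with probability about $H/(\rho s_t)$. It switches to LogCB-AT once the oracle predicts the observed labels better than the logistic model permits. Its price is the expression in the abstract.

Second, we prove that no learner has a smaller leading term on any i.i.d. logistic instance with a margin. The lower bound also covers the budget $\rho=O(\sqrt{TH})$. Keeping the guarantee of LogCB-AT forces regret $\Omega(\sqrt{TH})$ on every such instance with a positive fraction of items to reject, however large the margin. The factor $H$ shows that detecting a failure of the model can require as much information as learning its replacement.

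Third, we show that the same price buys a guarantee against a finite policy class for arbitrary labels, with no realizability assumption.

## 2 Problem Setting and Preliminaries

We allow $K$ ways of accepting, since the proofs are no longer. At round $t\in[T]$ the learner sees a context $x_t$, which may depend on the past. It contains feature vectors $z_{t,1},\dots,z_{t,K}$ in the unit ball of $\mathbb R^d$, and possibly other information.

The learner chooses $a_t\in\{0,\dots,K\}$. Action $0$ (Reject) earns a known amount $\alpha\in[0,1)$ and reveals nothing. An action $a\ge1$ earns and reveals a label $y_t\in\{0,1\}$, whose conditional mean is $f_{t,a}=f^\star(x_t,a)$. With $f_{t,0}=\alpha$ and $f_t^{\max}=\max_af_{t,a}$, the regret is
$$R(T)=\sum_{t=1}^T\big(f_t^{\max}-f_{t,a_t}\big).$$

Apple tasting is the case $K=1$. For the loss matrix of Anonymous [2026], $\alpha=\ell_{10}/(\ell_{10}+\ell_{01}-\ell_{11})$ is the flip point, and $R(T)$ is the pseudo-regret divided by $\ell_{10}+\ell_{01}-\ell_{11}$. The case $\alpha=0$ is the $K$-armed contextual bandit with binary rewards.

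Write $q[1]=q$ and $q[0]=1-q$. Let $\mathrm{kl}$ be the Bernoulli relative entropy and $\sigma$ the logistic function. The learner does not know which of the following assumptions holds.

**Assumption 1** (Logistic model). *For some $\theta^\star$ with $\|\theta^\star\|_2\le B$, where $B$ is known, $f_{t,a}=\sigma(z_{t,a}^\top\theta^\star)$ for all $t$ and $a\ge1$.*

We say that the instance has *margin* $\Delta$ if every nonzero gap $f_t^{\max}-f_{t,a}$ is at least $\Delta$.

**Assumption 2** (Rich class). *$f^\star\in\mathcal F$, and the learner has a deterministic online oracle whose predictions satisfy*
$$\sum_i\log\frac{f(x_i,a_i)[y_i]}{\hat y_i[y_i]}\le H$$
*for every $f\in\mathcal F$ and every sequence of at most $T$ examples.*

Thus $H$ is the quantity $\mathrm{Reg}_{\mathrm{KL}}(T)$ of Anonymous [2026]. For a finite class, the uniform Bayes mixture gives $H=\log|\mathcal F|$.

For $0<q<m<1$, let $s(q,m)$ be the positive solution of
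$$1-q+qe^s=e^{sm},\qquad\text{and put}\qquad\varphi(q,m)=\frac{m-q}{s(q,m)}.$$
Set $s=\varphi=0$ when $q\ge m$. In ruin theory, $s$ is called the Cramér–Lundberg adjustment coefficient. The contribution of round $t$ to the price will be proportional to
$$\Phi_t=\sum_{a=1}^K\varphi(f_{t,a},f_t^{\max}).$$

The letter $c$ denotes constants depending only on $K,B,\alpha$. Asymptotic statements also hold $d$ fixed. We write $\iota=\log(1/\delta)$.

## 3 Related work

Confidence-bound methods for contextual partial monitoring go back to Bartók and Szepesvári [2012]. Reductions to online regression were developed by Foster and Rakhlin [2020] and, for log-loss, by Foster and Krishnamurthy [2021]. Anonymous [2026] specializes both approaches to apple tasting, and Balagopalan et al. [2026] extend the reduction to general finite games. These works do not study the trade-off between two candidate classes.

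The closest result is due to Marinov and Zimmert [2021]. For nested policy classes they identify, up to logarithmic factors, a Pareto frontier of the form $\max\{C,\log|\Pi|/C\}\sqrt T$. The shape of our trade-off, a product of two regrets of order $TH$, is already present there. Their frontier concerns worst-case regrets, which are at least $\sqrt T$. Ours gives the exact leading constant for each instance, continues down to polylogarithmic regret, and is attained with a regression oracle. An earlier product bound, of order $T$, relates stationary and switching bandits [Garivier and Moulines, 2011].

Testing a simple model and switching when it fails is an established strategy. Ghosh et al. [2017] use it for misspecified linear bandits, and also show that algorithms optimal for the linear model can suffer linear regret under misspecification. Foster et al. [2019] use it for nested linear classes. Chatterji et al. [2020] use it to combine logarithmic multi-armed regret with $\sqrt T$ linear contextual regret under a diversity condition. Our lower bound rules out such a combination for general rich classes.

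Our test is a likelihood-ratio supermartingale of the kind used in safe testing [Grünwald et al., 2024]. Our lower bound uses soft covering [Wyner, 1975]. We borrow from Goldfeld et al. [2016] the idea that soft covering fails with such small probability that one can take a union bound over all observation patterns.

## 4 Audit-based algorithm: LogAudit-AT

The algorithm uses the logistic model only through the following standard intervals, which are constructed in Appendix A.

**Lemma 1.** *One can compute, before choosing $a_t$, intervals $[l_{t,a},u_{t,a}]\subseteq[\sigma(-B),\sigma(B)]$ of widths $w_{t,a}$, for $a\in[K]$, such that:*

1. *Under Assumption 1, with probability at least $1-\delta$, every interval contains $f_{t,a}$.*
2. *On every data sequence, $\sum_{t:a_t\ge1}w_{t,a_t}^2\le\Gamma$, where $\Gamma=c\,G(G+\iota)$ and $G=d\log(1+T/d)$.*

Set $l_{t,0}=u_{t,0}=\alpha$, and read $\lambda/0$ as $\infty$.

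---

**Algorithm 1** LogAudit-AT

**Input:** audit rate $\lambda>0$, confidence level $\delta$, oracle. Set $W=1$.

**For** $t=1,2,\dots,T$, **while** $W<1/\delta$:

1. Choose a leader $b_t\in\arg\max_{0\le a\le K}u_{t,a}$, and set $m_t=u_{t,b_t}$.
2. For $a\in[K]\setminus\{b_t\}$, set
$$p_{t,a}=\min\Big\{\frac1{K+1},\ \frac{\lambda}{s(u_{t,a},m_t)}\Big\}.$$
Give all remaining probability to $b_t$, and draw $a_t\sim p_t$.
3. If $a_t\ge1$, obtain the oracle's prediction $\hat y_t$, and let $v_t$ be the point of $[l_{t,a_t},u_{t,a_t}]$ closest to it. Observe $y_t$, multiply $W$ by $\hat y_t[y_t]/v_t[y_t]$, and update the oracle and the intervals.

**Fallback.** If $W\ge1/\delta$ (the *alarm*), restart the oracle. In each remaining round, obtain its predictions $\hat y_a$, put $\hat y_0=\alpha$, and choose $b\in\arg\max_a\hat y_a$. Play $a\ne b$ with probability $1/(K+1+\gamma(\hat y_b-\hat y_a))$, where $\gamma=\sqrt{T/H}$, and otherwise play $b$. Update the oracle whenever a label is observed.

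---

For $K=1$ the fallback is LogCB-AT. Before the alarm, the algorithm accepts whenever the upper confidence bound exceeds $\alpha$, and audits the other items at random.

**Theorem 1** (LogAudit-AT regret bounds). *Let $\delta,\varepsilon\in(0,1/2]$ satisfy $\iota\le\varepsilon^2H$. Each of the following holds with probability at least $1-5\delta$.*

*(i) Under Assumption 1 with margin $\Delta\ge0$,*
$$R(T)\le(1+4\varepsilon)\,\lambda\sum_{t=1}^T\Phi_t+c\min\Big\{\frac{\Gamma}{\varepsilon^2\Delta},\frac{\sqrt{T\Gamma}}{\varepsilon}\Big\}+\frac\iota\varepsilon.$$

*(ii) Under Assumption 2,*
$$R(T)\le(1+c\varepsilon)\frac H\lambda+\frac{K\lambda T}{8}+c\sqrt{T(H+\Gamma)}.$$

The audit rule comes from the inequality $\mathrm{kl}(f,q)\ge s(q,m)(f-m)$. Suppose that an action believed to have mean $q$ really has mean $f>m$. Auditing it with probability $\lambda/s(q,m)$ yields at least $\lambda$ nats of evidence per unit of missed reward. The alarm sounds after about $H$ nats, so the missed reward is at most about $H/\lambda$. The proof is in Appendix B.

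The same audit rule works without realizability. In the next theorem, the labels $y_{t,a}\in\{0,1\}$ are fixed before $a_t$ is drawn, and $y_{t,0}=\alpha$.

**Theorem 2** (Agnostic fallback). *Let $\Pi$ be a class of at most $e^H$ policies, and let $\delta,\varepsilon$ be as in Theorem 1. With the alarm and fallback of Appendix D, Algorithm 1 still satisfies Theorem 1(i). Moreover, for arbitrary labels and each $\pi\in\Pi$, with probability at least $1-5\delta$, the sum $\sum_t(y_{t,\pi(x_t)}-y_{t,a_t})$ obeys the bound in Theorem 1(ii).*

## 5 Lower bound and the exact trade-off

Fix a parameter $\theta^\star$ and a distribution $\nu$ of the features $(z_1,\dots,z_K)$. Let $\bar\Phi$ be the mean of $\Phi_t$ for this logistic instance. In apple tasting, $\bar\Phi>0$ exactly when rejection is strictly optimal with positive probability.

**Theorem 3** (Instance-wise lower bound). *Suppose $\bar\Phi>0$. For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $T\ge2$, $\log N\ge C\log T$, and $C\log N\le\rho\le T/C$. There are an i.i.d. context distribution with feature marginal $\nu$ and a class $\{f_1,\dots,f_N\}$ such that every learner satisfies*
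$$\mathbb P_0\Big(R(T)\le(1-\varepsilon)\frac{T\bar\Phi\log N}{\rho}\Big)\le\max_{j\in[N]}\mathbb P_j\big(R(T)>\rho\big)+\varepsilon.$$
*Here labels follow the logistic model under $\mathbb P_0$ and follow $f_j$ under $\mathbb P_j$. The learner may know $\nu$, $\theta^\star$ and all the contexts in advance.*

Each $f_j$ adds one omitted feature to the logit. On a rare set of contexts, this feature raises the logit of a suboptimal action by exactly $s$. The rarity is chosen so that every audit of such an action gives the same information per unit of regret, which leaves the learner no better allocation to find. The proof is in Appendix C.

**Corollary 1** (The price). *Fix an i.i.d. logistic instance with positive margin and $\bar\Phi>0$. Let $T\to\infty$ with $H\ge\log^2T$, $\rho/\sqrt{TH}\to\infty$ and $\rho/T\to0$. LogAudit-AT can be tuned, without knowing $\nu$, $\theta^\star$ or $\Delta$, so that with probability $1-o(1)$ its regret is at most $\rho$ under Assumption 2 and at most*
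$$(1+o(1))\,\frac{T\bar\Phi H}{\rho}$$
*on the logistic instance. For some class satisfying Assumption 2, no learner with the first guarantee can improve the second by a constant factor.*

*Proof.* Take $\delta=1/T$ and $\varepsilon=\max\{(\log T)^{-1/2},(\rho/T)^{1/4}\}$. Then $\iota\le\varepsilon^2H$ and $\Gamma=O(H)$. Put $\lambda=(1+\varepsilon')H/\rho$, where $\varepsilon'\to0$ slowly enough that the bound in Theorem 1(ii) is at most $\rho$.

The last two terms in Theorem 1(i) are $O(H\sqrt{T/\rho})=o(TH/\rho)$. Also $T^{-1}\sum_t\Phi_t\to\bar\Phi$ in probability. This proves the upper bound. The lower bound is Theorem 3 with $N=\lfloor e^H\rfloor$. ∎

**Remark.** The hard class can be enlarged to contain all logistic models. These have an oracle with regret $O(\log T)$ for fixed $d,B$, for example a Bayes mixture over a $1/T$-net. Mixing the two oracles costs only $\log2$.

**Comparison with LogCBPSide-AT and LogCB-AT** Let $\log T\ll H\ll T$. Taking $\rho$ of order $\sqrt{TH}$ in Theorem 3 shows that the guarantee of LogCB-AT forces regret $\Omega(\sqrt{TH})$ on the logistic instance. Conversely, polylogarithmic regret on that instance forces regret $T/\mathrm{polylog}(T)$ on the rich class. Corollary 1 describes the range between these extremes.

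The optimal audits also differ from inverse gap weighting. For $K=1$ and $\alpha=1/2$, an item with logit $-\zeta<0$ has
$$s=2\zeta,\qquad\varphi=\frac{\tanh(\zeta/2)}{4\zeta}.$$
The optimal audit probability is thus inversely proportional to the size of the *logit*. Replacing $s$ by its quadratic lower bound $8(\alpha-q)$ gives inverse gap weighting, and replaces $\varphi$ by $1/8$. On confidently rejected items this costs a factor of about $\zeta/2$ more.

## 6 Conclusion

Insuring a logistic apple taster against a rich class, with fallback budget $\rho$, costs $(1+o(1))T\bar\Phi H/\rho$. The adjustment coefficient determines both the best audit rule and the hardest omitted feature.

The exact constant is established for high-probability guarantees in the range of Corollary 1. At $\rho\asymp\sqrt{TH}$ our bounds match only up to a constant factor. The same is true for guarantees in expectation, where the lower bound follows from Markov's inequality. Finally, the lower bound is a worst case over classes with a given $H$, and particular structured classes may be cheaper to test.

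# Appendix

## A Auxiliary Lemmas

We use Pinsker's inequality, the maximal Azuma inequality, and Ville's inequality. The last states that a nonnegative supermartingale starting at $1$ ever reaches $1/\delta$ with probability at most $\delta$.

For adapted $X_t\in[0,1]$ with conditional means $\bar X_t$, and $\varepsilon\in(0,1]$, we have with probability at least $1-\delta$
$$\sum_tX_t\le(1+\varepsilon)\sum_t\bar X_t+\iota/\varepsilon.\tag{1}$$
Indeed, the conditional mean of $e^{\varepsilon X_t}$ is at most $\exp((e^\varepsilon-1)\bar X_t)\le\exp(\varepsilon(1+\varepsilon)\bar X_t)$, so Ville's inequality applies.

**Lemma 2.** *For $0<q<m<1$, the coefficient $s=s(q,m)$ is well defined and has the following properties.*

*(a) $s\ge8(m-q)$, and hence $\varphi\le1/8$.*

*(b) $\mathrm{kl}(f,q)\ge s(f-m)$ for all $f\in[0,1]$, with equality at $f^+=qe^{s(1-m)}\in(m,1)$.*

*(c) On $(0,1)^2$, $s$ is nonincreasing in $q$ and nondecreasing in $m$. On each compact rectangle it is bounded and uniformly Lipschitz in $q$.*

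*Proof.* The function $J(u)=\log(1-q+qe^u)-um$ is strictly convex, has $J(0)=0$ and $J'(0)<0$, and tends to infinity. It therefore has one positive root. For $u>0$ it increases in $q$ and decreases in $m$, which gives the monotonicity. Hoeffding's lemma gives $0=J(s)\le s(q-m)+s^2/8$, proving (a).

By the definition of $s$, the formula $f^+[y]=q[y]e^{s(y-m)}$ defines a distribution with full support. Hence $\mathrm{kl}(f,q)-s(f-m)=\mathrm{kl}(f,f^+)\ge0$. Taking $f=f^+\neq q$ shows that $f^+>m$. This proves (b).

Since $f^+<1$, we have $s\le\log(1/q)/(1-m)$. Solving the defining equation for $q$ gives $q=Q(s,m)=(e^{sm}-1)/(e^s-1)$, which extends smoothly to $Q(0,m)=m$. With the strictly increasing function $h(u)=u/(1-e^{-u})$,
$$\partial_s\log Q=\frac{h(sm)-h(s)}s<0,$$
and the limit at $s=0$ is $-(1-m)/2$. Thus $|\partial_sQ|$ is bounded below on the relevant compact set, and the inverse is Lipschitz. It joins continuously to $s=0$ at $q=m$. ∎

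**Proof of Lemma 1.** We use an online Newton estimator, as in Zhang et al. [2016]. Let $\kappa=1/\sigma'(B)$, and start from $V=I$ and $\theta=0$. After observing $(z,y)$, set $V'=V+zz^\top$. Let $\theta'$ be the projection, in the $V'$-norm, of
$$\theta+\kappa V'^{-1}z\,(y-\sigma(z^\top\theta))$$
onto the Euclidean ball of radius $B$.

Put $\beta^2=B^2+\kappa^2(G+\iota/2)$. The interval for a feature $z$ is the image under $\sigma$ of
$$\big[z^\top\theta-\beta\|z\|_{V^{-1}},\ z^\top\theta+\beta\|z\|_{V^{-1}}\big]\cap[-B,B].$$
Its width is at most $\beta\|z\|_{V^{-1}}/2$. The elliptical potential lemma gives $\sum\|z\|_{V^{-1}}^2\le2G$ and $\sum\|z\|_{V'^{-1}}^2\le G$, with sums over observed examples. The first bound proves part 2.

For part 1, write $\zeta=z^\top(\theta-\theta^\star)$ and $\xi=y-\sigma(z^\top\theta^\star)$. Projection does not increase the distance to $\theta^\star$, and $\sigma'\ge1/\kappa$ on $[-B,B]$. Therefore
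$$\|\theta'-\theta^\star\|_{V'}^2\le\|\theta-\theta^\star\|_V^2+(2\kappa\zeta\xi-\zeta^2)+\kappa^2\|z\|_{V'^{-1}}^2.$$
By Hoeffding's lemma, $\exp\big(2\kappa^{-2}\sum(2\kappa\zeta\xi-\zeta^2)\big)$ is a supermartingale. With probability at least $1-\delta$, the sum stays below $\kappa^2\iota/2$. On that event $\|\theta-\theta^\star\|_V\le\beta$ at all times, and Cauchy–Schwarz finishes the proof. ∎

**Lemma 3** (Fallback). *Under Assumption 2, if $\iota\le H$, the fallback incurs regret at most $c\sqrt{TH}$ with probability at least $1-2\delta$.*

*Proof.* This is the known oracle reduction. Lemma 3 of Foster and Rakhlin [2020] states that the fallback probabilities satisfy, for every vector of means,
$$\sum_ap_a(f^{\max}-f_a)\le\frac{2(K+1)}\gamma+\frac\gamma4\sum_ap_a(\hat y_a-f_a)^2.$$
For $y\sim\mathrm{Ber}(f)$ we have $\mathbb E\sqrt{\hat y[y]/f[y]}\le1-(\hat y-f)^2/4$. Ville's inequality and Assumption 2 then give
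$$\sum_{t,a}p_{t,a}(\hat y_{t,a}-f_{t,a})^2\le2H+4\iota$$
with probability at least $1-\delta$. Sum the first inequality over the rounds, and apply Azuma's inequality to pass from $p_t$ to $a_t$. ∎

## B LogAudit-AT Regret Analysis

Conditional expectations $\mathbb E_t$ are taken after $x_t$ is revealed and before $a_t$ is drawn.

### B.1 Proof of Theorem 1(i)

**The alarm is unlikely.** Suppose $f\in[l,u]$, and let $v$ be the projection of $\hat y$ onto $[l,u]$. Then
$$\mathbb E_{y\sim\mathrm{Ber}(f)}\frac{\hat y[y]}{v[y]}=1+\frac{(\hat y-v)(f-v)}{v(1-v)}\le1.$$
So $W$, frozen just before the first round with an invalid interval, is a supermartingale. By Lemma 1 and Ville's inequality, with probability at least $1-2\delta$ all intervals are valid and there is no alarm.

Consider a round before the alarm in which all intervals are valid. Then $m_t\ge f_t^{\max}$. Action $0$ is played only as the leader, in which case it is optimal.

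Let $c_L$ be the Lipschitz constant of Lemma 2(c) on $[\sigma(-B),\max\{\alpha,\sigma(B)\}]^2$. Write $g_{t,a}=f_t^{\max}-f_{t,a}$. Call a suboptimal action $a\ge1$ *resolved* if
$$c_Lw_{t,a}\le\varepsilon\,s(f_{t,a},f_t^{\max}).$$

**Resolved actions.** By Lemma 2(c),
$$s(u_{t,a},m_t)\ge s(u_{t,a},f_t^{\max})\ge(1-\varepsilon)\,s(f_{t,a},f_t^{\max})>0.$$
Hence $a$ is not the leader, and $p_{t,a}g_{t,a}\le\lambda\varphi(f_{t,a},f_t^{\max})/(1-\varepsilon)$.

Let $X_t=g_{t,a_t}$ if the round is of the kind considered and $a_t$ is resolved, and let $X_t=0$ otherwise. Then $\mathbb E_tX_t\le\lambda\Phi_t/(1-\varepsilon)$. By (1), with probability at least $1-\delta$,
$$\sum_tX_t\le(1+4\varepsilon)\lambda\sum_t\Phi_t+\iota/\varepsilon.$$

**Unresolved actions.** Lemma 2(a) gives $g_{t,a}\le c_Lw_{t,a}/(8\varepsilon)$. By Lemma 1 and Cauchy–Schwarz, these plays cost at most $c_L\sqrt{T\Gamma}/(8\varepsilon)$. Using $g_{t,a}\le g_{t,a}^2/\Delta$, they also cost at most $c_L^2\Gamma/(64\varepsilon^2\Delta)$. Adding the two cases proves (i). ∎

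### B.2 Proof of Theorem 1(ii)

Let $\tau$ be the round in which the alarm sounds, or $T$ if it never does. Let $v_{t,a}$ be the projected prediction that step 3 would produce for action $a$, and put $v_{t,0}=\alpha$. Define
$$D_t=\sum_{a\ge1}p_{t,a}\,\mathrm{kl}(f_{t,a},v_{t,a}),\qquad D=\sum_{t\le\tau}D_t.$$

**Step 1: with probability at least $1-\delta$, $D\le(1+c\varepsilon)H$.** Let $X_t=\log(f_{t,a_t}[y_t]/v_t[y_t])$ if $a_t\ge1$, and $X_t=0$ otherwise. With $\Lambda=\log(1+e^B)$,
$$X_t\le\Lambda,\qquad\mathbb E_tX_t=D_t,\qquad\mathbb E_te^{-X_t}\le1.$$
Each factor of $W$ is at most $e^\Lambda$, so $\log W_\tau\le\iota+\Lambda$. Assumption 2 therefore gives
$$\sum_{t\le\tau}X_t\le H+\iota+\Lambda.\tag{2}$$

Put $\chi(x)=e^{-x}-1+x$. For $\mu\in(0,1]$ and $x\le\Lambda$,
$$\chi(\mu x)\le\mu^2(1+\Lambda/2)\,\chi(x).$$
For $x\le0$ this follows from the power series. For $x>0$ it follows from $x^2/(2+x)\le\chi(x)\le x^2/2$.

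Take $\mu=\varepsilon/(1+\Lambda/2)$. Since $\mathbb E_t\chi(X_t)\le D_t$,
$$\mathbb E_te^{-\mu X_t}=1-\mu D_t+\mathbb E_t\chi(\mu X_t)\le e^{-\mu(1-\varepsilon)D_t}.$$
Ville's inequality and (2) give $(1-\varepsilon)D\le H+\iota+\Lambda+\iota/\mu$. The claim follows because $\log2\le\iota\le\varepsilon^2H$.

**Step 2: regret up to the alarm.** For $t\le\tau$, write
$$f_t^{\max}-f_{t,a_t}=(f_t^{\max}-m_t)+(m_t-u_{t,a_t})+(u_{t,a_t}-v_{t,a_t})+(v_{t,a_t}-f_{t,a_t}).$$

Suppose the first term is positive, and let $a$ be an optimal action. Then $a\ge1$, because $m_t\ge\alpha$. There are two cases.

- If $p_{t,a}<1/(K+1)$, then $p_{t,a}=\lambda/s(u_{t,a},m_t)$ and $v_{t,a}\le u_{t,a}<m_t$. Lemma 2(b,c) gives $D_t\ge\lambda(f_t^{\max}-m_t)$.
- Otherwise, Pinsker's inequality gives $f_t^{\max}-m_t\le f_{t,a}-v_{t,a}\le\sqrt{(K+1)D_t/2}$.

The second term has conditional mean at most $K\lambda/8$, by Lemma 2(a). The third is at most the width of the played interval, so it sums to at most $\sqrt{T\Gamma}$. This uses only part 2 of Lemma 1, which does not need the logistic model. The fourth has conditional mean at most $\sqrt{D_t/2}$.

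Apply Azuma's inequality to the sum of the second and fourth terms, and then Cauchy–Schwarz. With probability at least $1-\delta$, the regret through round $\tau$ is at most
$$\frac D\lambda+\frac{K\lambda T}8+\sqrt{T\Gamma}+c\sqrt{TD}+c\sqrt{T\iota}.$$
Step 1 and Lemma 3 complete the proof. ∎

## C Lower Bound Analysis

We prove Theorem 3. Write $H=\log N$, fix $\varepsilon\in(0,1/5)$, and put
$$R_\star=(1-5\varepsilon)\frac{T\bar\Phi H}\rho,\qquad\eta=\frac{\rho}{(1-3\varepsilon)T\bar\Phi}.$$
Then $\eta R_\star\le(1-2\varepsilon)H$. After rescaling $\varepsilon$, it suffices to show that
$$\mathbb P_0(R(T)\le R_\star)\le\frac1N\sum_j\mathbb P_j(R(T)>\rho)+o(1)\tag{3}$$
along every sequence on which $H/\log T$, $\rho/H$ and $T/\rho$ tend to infinity. On such a sequence, $T\to\infty$ and $\eta\to0$. The $O(\cdot)$ and $o(\cdot)$ terms below may depend on the instance and on $\varepsilon$, but are uniform over learners and transcripts.

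### C.1 Construction

Draw the features i.i.d. from $\nu$, and let $z$ denote the whole feature sequence. Let $q_{t,a}$ be the logistic means, with $q_{t,0}=\alpha$ and maximum $q_t^{\max}$.

Call a pair $(t,a)$ *active* if $a\ge1$ and $q_t^{\max}-q_{t,a}\ge\Delta$. Let $\Phi_t^\Delta$ be the part of $\Phi_t$ contributed by active pairs. By monotone convergence, we can fix $\Delta>0$ with $\mathbb E\Phi_t^\Delta\ge(1-\varepsilon)\bar\Phi$.

For an active pair, write $q=q_{t,a}$ and $m=q_t^{\max}$, and take $s,\varphi,f^+$ from Lemma 2. Define a random *mark*
$$F_{t,a}=\begin{cases}f^+&\text{with probability }r=\eta\varphi/(f^+-m),\\[2pt] q-\dfrac{r(f^+-q)}{1-r}&\text{otherwise.}\end{cases}$$
Since $f^+-m=\mathrm{kl}(f^+,q)/s\ge2\Delta^2/s$ and $s$ is bounded, $r=O(\eta)$. The marks therefore lie in $(0,1)$ for small $\eta$. They satisfy $\mathbb EF_{t,a}=q$ and
$$I_{t,a}:=\mathbb E\,\mathrm{kl}(F_{t,a},q)=rs(f^+-m)+O(\eta^2)=(1+O(\eta))\,\eta\,(m-q).\tag{4}$$
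For inactive pairs, put $F_{t,a}=q_{t,a}$.

Given $z$, draw $N$ independent arrays $F^1,\dots,F^N$, each with independent entries. The context $x_t$ consists of the features and all the marks of round $t$. Define $f_j(x_t,a)=F^j_{t,a}$. The contexts are i.i.d. and have the same law under $\mathbb P_0,\dots,\mathbb P_N$.

### C.2 A fixed transcript

A *transcript* $\omega$ lists the actions and the observed labels. There are at most $(2K+1)^T$ transcripts. Let $A$ be the set of rounds in which $(t,a_t)$ is active.

Given all contexts and the learner's random seed, the probability of $\omega$ under $\mathbb P_j$ is its probability under $\mathbb P_0$ multiplied by
$$L_j(\omega)=\prod_{t\in A}\frac{F^j_{t,a_t}[y_t]}{q_{t,a_t}[y_t]}.$$
Let $R_j(\omega)$ be the regret of the actions in $\omega$ under model $j$.

Now fix $(z,\omega)$ and regard only the marks as random. The pairs $(L_j,R_j)$, for $j\in[N]$, are i.i.d., and $\mathbb EL_j=1$. Let $\mathbb Q$ be the law of $F^1$ reweighted by $L_1$. It is a product measure, and it changes only the entries $(t,a_t)$ with $t\in A$.

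For an active pair and a label $y$, the ratio $U=F_{t,a}[y]/q_{t,a}[y]$ has mean $1$ and is bounded by a constant. It equals $1+O(\eta)$ except with probability $O(\eta)$. Thus
$$0\le k_{t,a}(y):=\mathbb E[U\log U]=O(\eta),\qquad\mathbb E[U\log^2U]=O(\eta).$$
Also $\sum_yq_{t,a}[y]\,k_{t,a}(y)=I_{t,a}$.

Call $(z,\omega)$ *good* if the following three conditions hold:

1. $R_0(\omega)\le R_\star$.
2. $\sum_t\Phi_t^\Delta\ge(1-2\varepsilon)T\bar\Phi$.
3. $\sum_{t\in A}k_{t,a_t}(y_t)\le(1+\varepsilon)\sum_{t\in A}I_{t,a_t}+(\log T)/\varepsilon$.

Under $\mathbb P_0$, condition 2 holds with probability $1-o(1)$ by the law of large numbers. Condition 3 holds with probability at least $1-1/T$ by (1), conditioning at each step on all contexts, the past and $a_t$. Hence
$$\mathbb P_0(\text{good})\ge\mathbb P_0(R(T)\le R_\star)-o(1).\tag{5}$$

**Lemma 4.** *Uniformly over good $(z,\omega)$, we have $\mathbb Q(L_1\le N/T^2,\ R_1>\rho)=1-o(1)$.*

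*Proof.* Condition 1 gives $|A|\le R_\star/\Delta$, so $\eta|A|=O(H)$. Under $\mathbb Q$, $\log L_1$ is a sum of independent variables with total variance $O(\eta|A|)=O(H)$. Its mean is $\sum_{t\in A}k_{t,a_t}(y_t)$. By (4) and conditions 1 and 3, this is at most
$$(1+\varepsilon)(1+O(\eta))\,\eta R_\star+o(H)\le(1-\varepsilon+o(1))H.$$
Since $\log(N/T^2)=(1-o(1))H$, Chebyshev's inequality gives $\mathbb Q(L_1>N/T^2)=o(1)$.

For $t\notin A$, the played action has mean at most $q_t^{\max}$ under $f_1$. Its regret is therefore at least
$$M_t=\max_a(F^1_{t,a}-q_t^{\max})_+.$$
The marks of these rounds keep their original law under $\mathbb Q$. Considering the disjoint events that exactly one mark takes its high value gives $\mathbb E_{\mathbb Q}M_t\ge(1-O(\eta))\,\eta\Phi_t^\Delta$. By condition 2 and $\Phi_t^\Delta\le K/8$,
$$\mathbb E_{\mathbb Q}\sum_{t\notin A}M_t\ge(1-O(\eta))\frac{1-2\varepsilon}{1-3\varepsilon}\rho-O(H)\ge(1+\varepsilon-o(1))\rho.$$
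The $M_t$ are independent and lie in $[0,1]$, so the variance of their sum is at most its mean. As $\rho\to\infty$, Chebyshev's inequality gives $\mathbb Q(R_1\le\rho)=o(1)$. ∎

### C.3 All transcripts at once

The learner's transcript depends on the marks, so we need a statement that holds for all transcripts simultaneously. Put
$$Z_j(\omega)=L_j(\omega)\,\mathbb 1\{L_j(\omega)\le N/T^2,\ R_j(\omega)>\rho\}.$$
For a fixed good $(z,\omega)$, these variables are i.i.d. and nonnegative. They satisfy $\mathbb EZ_j^2\le N/T^2$, and $\mathbb EZ_j=1-o(1)$ by Lemma 4.

The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives the standard lower-tail bound
$$\Pr\Big(\frac1N\sum_jZ_j\le\mathbb EZ_1-\xi\Big)\le\exp\Big(-\frac{N\xi^2}{2\,\mathbb EZ_1^2}\Big)\le e^{-T^2\xi^2/2}.$$
Take $\xi=T^{-1/4}$ and a union bound over the $(2K+1)^T$ transcripts. For every $z$, with probability $1-o(1)$ over the marks, all good transcripts satisfy $N^{-1}\sum_jZ_j(\omega)\ge1-o(1)$.

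Changing measure now gives
$$\frac1N\sum_j\mathbb P_j(R(T)>\rho)\ge\mathbb E_0\Big[\mathbb 1\{\text{good}\}\,\frac1N\sum_jZ_j(\omega)\Big]\ge\mathbb P_0(\text{good})-o(1).$$
Together with (5), this proves (3). ∎

## D Agnostic Regret Analysis

We prove Theorem 2. Call an action $a\ge1$ *rare* at round $t$ if $p_{t,a}<1/(K+1)$, and *frequent* otherwise. Write $\pi_t=\pi(x_t)$. If $\pi_t$ is rare, put
$$\zeta_t^\pi=s(u_{t,\pi_t},m_t)\,(y_{t,\pi_t}-m_t),$$
and otherwise put $\zeta_t^\pi=0$. By Lemma 2(c), $|\zeta_t^\pi|\le\bar s$ for a constant $\bar s$. Let $\psi(\zeta)=\log(\varepsilon+(1-\varepsilon)e^\zeta)$.

The alarm sounds as soon as one of the following observable running sums reaches its threshold, for some $\pi\in\Pi$:
$$\begin{aligned}
S_1^\pi&=\sum_t\mathbb 1\{a_t=\pi_t\}\,\psi(\zeta_t^\pi)&&\ge H+\iota,\\
S_2^\pi&=\sum_t\mathbb 1\{a_t=\pi_t\text{ is frequent}\}\,\frac{y_{t,a_t}-m_t}{p_{t,a_t}}&&\ge(K+1)\sqrt{2T(H+\iota)},\\
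S_3&=\sum_t(l_{t,a_t}-y_{t,a_t})&&\ge\sqrt{2T\iota}.
\end{aligned}$$

The fallback is Exp4.P on $\Pi$ together with the uniformly random policy. With $K+1$ actions, $n$ experts including the uniform one, and rewards in $[0,1]$, its regret over at most $T$ rounds is at most $6\sqrt{(K+1)T\log(n/\delta)}$ with probability at least $1-\delta$ [Beygelzimer et al., 2011]. Here this is at most $c\sqrt{TH}$.

**Under Assumption 1.** While the intervals are valid, $f_{t,a}\le u_{t,a}$ gives $\mathbb E_te^{\zeta_t^\pi}\le1$. Thus $e^{S_1^\pi}$, $S_2^\pi$ and $S_3$, frozen just before the first invalid interval, are supermartingales. By the inequalities of Ville and Azuma and a union bound over $\Pi$, they trigger an alarm with probability at most $3\delta$. The rest of Appendix B.1 is unchanged.

**For arbitrary labels.** Fix $\pi$, and let $\mathbb E_t$ also condition on the labels of round $t$. Up to and including the alarm round, write
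$$y_{t,\pi_t}-y_{t,a_t}=(y_{t,\pi_t}-m_t)+(m_t-u_{t,a_t})+(u_{t,a_t}-l_{t,a_t})+(l_{t,a_t}-y_{t,a_t}).$$
With probability at least $1-\delta$, the last three terms sum to at most $K\lambda T/8+\sqrt{T\Gamma}+c\sqrt{T\iota}$. This follows from Lemma 2(a) with Azuma's inequality, Lemma 1, and the threshold for $S_3$, respectively.

The first term is nonpositive when $\pi_t=0$. When $\pi_t$ is frequent, it is the conditional mean of the increment of $S_2^\pi$. By Azuma's inequality and the threshold for $S_2^\pi$, these rounds contribute at most $c\sqrt{TH}$ with probability at least $1-\delta$.

It remains to treat the rounds in which $\pi_t$ is rare. Put $\mu=\varepsilon e^{-\bar s}/4$. We have $\psi(0)=0$, $\psi'(0)=1-\varepsilon$, $0\le\psi'\le1$, and $\psi''\ge2\mu$ on $[-\bar s,\bar s]$. On this interval, therefore,
$$\psi(\zeta)\ge(1-\varepsilon)\zeta+\mu\zeta^2,\qquad|\psi(\zeta)|\le|\zeta|.$$
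Since $\mu\bar s\le1$ and $e^{-x}\le1-x+x^2$ for $x\ge-1$,
$$\mathbb E_t\exp\big(-\mu\,\mathbb 1\{a_t=\pi_t\}\psi(\zeta_t^\pi)\big)\le\exp\big(-\mu(1-\varepsilon)\,p_{t,\pi_t}\zeta_t^\pi\big).$$
On rare rounds, $p_{t,\pi_t}\zeta_t^\pi=\lambda(y_{t,\pi_t}-m_t)$. Ville's inequality and the threshold for $S_1^\pi$ give, with probability at least $1-\delta$,
$$(1-\varepsilon)\lambda\sum_{t:\,\pi_t\text{ rare}}(y_{t,\pi_t}-m_t)\le H+\iota+\bar s+\iota/\mu\le(1+c\varepsilon)H.$$
Adding these contributions and the regret of the fallback proves the theorem. ∎

The price in Theorem 2 is also optimal in the range of Corollary 1. To see this, take $\Pi$ to be the greedy policies of $f_1,\dots,f_N$ from Appendix C. Under $\mathbb P_j$, the realized regret against the $j$th policy differs from $R(T)$ by $O(\sqrt T)=o(\rho)$ in probability, so Theorem 3 applies.
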